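\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Uniqueness and Continuity of Nonlinear Pseudo-Inverses\\ without Injectivity or Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recovering an input from the output of a non-invertible operator is a basic task in data analysis. Gofer and Gilboa extended the Moore-Penrose inverse to nonlinear operators. They showed that a continuous operator from a compact set to a Hilbert space has a unique and continuous pseudo-inverse if it is injective and its image is convex. This work determines what holds when both assumptions are dropped.

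We first replace their sufficient condition by a necessary and sufficient one. We then consider $C^s$ operators from a piecewise smooth compact set of dimension $n$ to $\RR^m$, where $n\geq m\geq2$ and $s>1$. For almost every position of the origin in the domain space, the points of the image at which the pseudo-inverse is non-unique or discontinuous have Hausdorff dimension at most
\[
\max\Bigl\{m-1,\ m-2+\frac{n-m+2}{s}\Bigr\}.
\]
This bound, capped at $m$, is attained for all $n$, $m$, and $s$.

Finally, we find the exact smoothness that guarantees differentiability of the pseudo-inverse almost everywhere. After almost every linear perturbation of the operator, the results extend from the image to the whole range space.
\end{abstract}

\section{Introduction}

When an equation $T(v)=w$ has no solution or many, it is customary to take a best approximate solution of least norm. For matrices this rule gives the Moore-Penrose inverse \cite{penrose}, whose output is unique and depends continuously on the data. For nonlinear operators either property may fail, and one would like to know for how many data $w$ it does.

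Gofer and Gilboa \cite{gg} developed a theory of pseudo-inversion of nonlinear operators based on this rule. Their central result on existence, uniqueness, and continuity \cite[Theorem~2]{gg} concerns a continuous operator $T:V\to W$ with a compact domain. A pseudo-inverse then exists, and it is unique and continuous if $W$ is a Hilbert space, $T$ is injective, and $T(V)$ is convex. Injectivity excludes underdetermined problems, which are the reason for minimizing the norm. More recently, Ehrlich et al.\ \cite{ehrlich} proposed a different nonlinear pseudo-inverse for surjective submersions, and Math\'e and Hofmann \cite{mathe} studied the linear case in Banach spaces.

The closest results for non-injective operators come from optimization. Spingarn and Rockafellar \cite{sr} and Fujiwara \cite{fujiwara} showed that almost all perturbations of a smooth nonlinear program are nondegenerate, and Drusvyatskiy et al.\ \cite{dil} treated semi-algebraic programs. In the smooth case, the method is to discard the critical values of the constraint map by Sard's theorem. For a map from $\RR^n$ to $\RR^m$ this requires smoothness of order $n-m+1$ \cite{sard,whitney,bates}. For a $C^s$ map, the available bound on the dimension of the discarded set is $m-1+(n-m+1)/s$ \cite{moreira}. We show that the pseudo-inverse behaves well outside a set whose dimension is strictly below this bound. The main step is to control ties between distant minimizers, which may both be critical points of $T$.

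Our contributions are the following.
\begin{enumerate}
\item We characterize the continuous operators over a compact set that have a unique and continuous pseudo-inverse, for any rotund and smooth Banach range (Theorem~\ref{thm:general}). This contains the result of \cite{gg}. The proof adapts classical arguments of approximation theory.
\item Our main result (Theorem~\ref{thm:main}) bounds the dimension of the set of points in the image where uniqueness or continuity fails by $\max\{m-1,\,m-2+(n-m+2)/s\}$, for almost every origin. No injectivity, convexity, or rank condition is assumed. The set has codimension at least one when $s\geq n-m+2$, and measure zero when $s\geq(n-m+2)/2$.
\item We prove differentiability almost everywhere on the image if $n=m$ or $s\geq\max\{2,(n-m+2)/2\}$ (Theorem~\ref{thm:diff}). Both theorems extend to all of $\RR^m$ after almost every linear perturbation (Theorem~\ref{thm:beyond}).
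\item We show that the dimension bound and both smoothness thresholds are optimal. The exceptional origins, and the perturbation needed beyond the image, cannot be avoided (Section~\ref{sec:tests}).
\end{enumerate}

\noindent{\bf Some definitions and notations.}
A \emph{source} of $w$ is an element of $T^{-1}(\{w\})$. Complex spaces are regarded as real ones. A normed space is \emph{rotund} if its unit sphere contains no segment, and \emph{smooth} if its norm is G\^ateaux differentiable away from $0$. An operator is \emph{open at} $v$ if the image of every neighborhood of $v$ is a neighborhood of the image of $v$. The Euclidean norm is $|\cdot|$, and $\HH^\gamma$ is the $\gamma$-dimensional Hausdorff measure. For $s=j+\alpha$, with an integer $j\geq1$ and $0<\alpha\leq1$, the class $C^s$ consists of the maps whose $j$th derivatives are locally $\alpha$-H\"older. Thus $s=2$ only requires a locally Lipschitz derivative. The known results that we use are stated in the appendix.

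\section{The Pseudo-Inverse and Its Stable Points}

Throughout, $V$ is a nonempty compact subset of a normed space $X$, $W$ is a Banach space, and $T:V\to W$ is continuous. For a \emph{center} $a\in X$ and $w\in W$, define the nonempty compact sets
\[
G(w)=\arg\min_{v\in V}\|T(v)-w\|,\qquad H_a(w)=\arg\min_{v\in G(w)}\|v-a\|.
\]
Note that $G$ has a closed graph.

\begin{definition}[Pseudo-inverse]
A pseudo-inverse of $T$ with center $a$ is an operator $T^\dagger:W\to V$ that satisfies
\[
\text{BAS: } T^\dagger(w)\in H_a(w)\ \text{ for every } w\in W,\qquad
\text{MP2: } T^\dagger TT^\dagger=T^\dagger .
\]
\end{definition}

The definition of \cite{gg} is the case $a=0$, and another center amounts to translating $V$. We treat uniqueness and continuity together by means of the following notion.

\begin{definition}[Stable point]
A point $w\in W$ is stable for $a$ if there is $v\in V$ s.t.\ $w_j\to w$ and $v_j\in H_a(w_j)$ imply $v_j\to v$. The set of unstable points is denoted by $U_a$.
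\end{definition}

At a stable point, $H_a(w)=\{v\}$. All pseudo-inverses therefore have the same value there, and all are continuous there. The first part of the next lemma is the existence argument of \cite{gg}, and the second is a pointwise form of Berge's maximum theorem.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item Any choice $\sigma(w)\in H_a(w)$, $w\in T(V)$, extends to a pseudo-inverse.
\item Let $H_a(w)=\{v\}$, and let $\dist(v,G(w'))\to0$ as $w'\to w$. If $(a_j,w_j)\to(a,w)$ and $v_j\in H_{a_j}(w_j)$, then $v_j\to v$. In particular, $w$ is stable.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}
\item Choose $\eta(w)\in H_a(w)$ for every $w\in W$, and set $S=\sigma T\eta$. The point $S(w)$ has the same image as $\eta(w)$ and is no farther from $a$, so BAS holds. On $T(V)$ we have $S=\sigma$, and hence $STS=\sigma T\sigma T\eta=S$.
\item Choose $u_j\in G(w_j)$ with $u_j\to v$. Since $\|v_j-a_j\|\leq\|u_j-a_j\|$, every limit point of $(v_j)$ lies in $G(w)$ and is no farther from $a$ than $v$. It therefore equals $v$, and compactness gives $v_j\to v$.\qedhere
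\end{enumerate}
\end{proof}

\section{General Continuous Operators}

We begin with the exact condition for uniqueness and continuity everywhere. The fixed-point argument in part~2 below goes back to Vlasov \cite{vlasov}, and part~3 combines arguments of Fort \cite{fort} and Stechkin \cite{stechkin}.

\begin{theorem}[Uniqueness and continuity over a compact set]\label{thm:general}
Consider the following condition.
\begin{quote}
$(*)$ The image $T(V)$ is convex, every $w\in T(V)$ has a single source $\sigma(w)$ nearest to $a$, and $T:V\to T(V)$ is open at $\sigma(w)$.
\end{quote}
\begin{enumerate}
\item If $W$ is rotund and $(*)$ holds, then every point is stable. The unique pseudo-inverse is $\sigma\circ P$, where $P$ is the metric projection onto $T(V)$.
\item If $W$ is rotund and smooth, and $T$ has a unique pseudo-inverse that is also continuous, then $(*)$ holds.
\item If $X$ is a rotund Banach space and $W$ is separable, then for every continuous $T$ and a residual set of centers, the stable points form a dense $G_\delta$ subset of $W$.
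\end{enumerate}
\end{theorem}
\begin{proof}
We use the following property of rotund spaces. If $p$ is a nearest point of a set $K$ to $z$, and $w$ lies strictly between $p$ and $z$, then $p$ is the only nearest point of $K$ to $w$. Indeed, if $y\in K$ and $\|w-y\|\leq\|w-p\|$, then
\[
\|z-p\|\leq\|z-y\|\leq\|z-w\|+\|w-y\|\leq\|z-p\|,
\]
and equality throughout forces $y=p$.
\begin{enumerate}
\item The projection $P$ is single-valued by rotundity and continuous by compactness. Thus $G(w)=T^{-1}(\{P(w)\})$ and $H_a(w)=\{\sigma P(w)\}$. Openness gives $\dist(\sigma P(w),G(w'))\to0$ as $w'\to w$, and Lemma~\ref{lem:basic} applies.

\item Write $K=T(V)$. By uniqueness and part~1 of Lemma~\ref{lem:basic}, $H_a(w)$ is a singleton for $w\in K$. Since $\sigma=T^\dagger|_K$ is a continuous right inverse of $T$, the operator $T$ is open at every $\sigma(w)$.

For convexity, let $P=TT^\dagger$, which continuously selects nearest points in $K$. Fix $w\notin K$ and $r>0$. The map
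\[
z\mapsto w+r\frac{w-P(z)}{\|w-P(z)\|}
\]
sends $\bar B(w,r)$ continuously into a compact subset of itself, so it has a fixed point $z$ by Schauder's theorem. Then $w$ lies strictly between $P(z)$ and $z$, and hence $P(z)=P(w)=:p$. As $r$ is arbitrary, $p$ is a nearest point to $p+\lambda(w-p)$ for every $\lambda>1$. That is,
\[
\|(w-p)-\lambda^{-1}(y-p)\|\geq\|w-p\|\qquad\text{for all } y\in K.
\]
Let $\varphi$ be the derivative of the norm at $w-p$. Letting $\lambda\to\infty$ gives $\varphi(y-p)\leq0$ on $K$, whereas $\varphi(w-p)>0$. So $w$ is outside the convex hull of $K$, and $K$ is convex.

\item For every $v\in V$, the function $w\mapsto\dist(v,G(w))$ is lower semicontinuous, and hence continuous outside a meager set. These functions are $1$-Lipschitz in $v$ and $V$ is separable, so they have a dense set of common continuity points. Choose a dense sequence $(w_j)$ of such points.

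The centers for which $H_a(w_j)$ is a singleton form a $G_\delta$ set, because $\diam H_a(w_j)$ is upper semicontinuous in $a$. This set is dense by the property above. For $a$ in the intersection of these sets, every $w_j$ is stable by Lemma~\ref{lem:basic}. Finally, $w$ is stable iff for every $k$ it has a neighborhood $O$ with $\diam\bigcup_{w'\in O}H_a(w')<1/k$, which is a $G_\delta$ condition.\qedhere
\end{enumerate}
\end{proof}

An injective $T$ is a homeomorphism onto its image, so part~1 contains the uniqueness and continuity statement of \cite[Theorem~2]{gg}. Part~3 applies when $(*)$ fails, but a meager set may still have positive measure. We now determine how large the unstable set can be.

\section{The Dimension of the Unstable Set}\label{sec:main}

From now on, $X=\RR^N$ and $W=\RR^m$ with Euclidean norms, $n\geq m\geq2$, and $s>1$. We assume that the compact set $V$ is a countable union of $C^\infty$ submanifolds of dimension at most $n$, called \emph{pieces}. Balls, polytopes, and all compact semi-algebraic sets are of this form. The operator $T$ is the restriction to $V$ of a $C^s$ map from $\RR^N$ to $\RR^m$. We write
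\[
d_0=m-2+\frac{n-m+2}{s},\qquad d=\max\{m-1,d_0\},\qquad q_a(v)=|v-a|^2 .
\]

\subsection{Openness at Critical Points}

Let $M$ be a piece of dimension $p\geq m$, and let $R$ be an invertible $m\times m$ matrix with rational entries. Write $Rw=(x,t)\in\RR^{m-1}\times\RR$ and $\pi_Rw=x$. Near any point at which $\pi_RT|_M$ has rank $m-1$, the inverse function theorem gives a $C^1$ parametrization $\Psi$ of $M$ s.t.
\begin{equation}\label{eq:chart}
RT\Psi(x,y)=(x,g(x,y)),\qquad x\in\RR^{m-1},\ y\in\RR^{p-m+1},
\end{equation}
with a real $C^1$ function $g$. For each $M$ and $R$, fix countably many such \emph{charts} that cover all these points. A \emph{cell} is a chart together with a closed box $J\times Y$ in its domain. All boxes in this section have rational vertices and nonempty interior. There are countably many cells, and $\Psi$ and $g$ are Lipschitz on each of them.

\begin{lemma}\label{lem:open}
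There is a set $E\subseteq\RR^m$, the union of an $\HH^{d_0}$-null set and a set of $\sigma$-finite $\HH^{m-1}$ measure, s.t.\ the following hold for every $w\in T(V)\setminus E$ and every source $v$ of $w$.
\begin{enumerate}
\item Every piece $M\ni v$ has dimension at least $m$, and $T|_M$ has rank at least $m-1$ at $v$.
\item For every cell with $Rw=(x,t)$ and $x\in J$, the number $t$ is neither the minimum nor the maximum of $g(x,\cdot)$ on $Y$.
\item The operator $T:V\to\RR^m$ is open at $v$. Consequently, for every center $a$, $w$ is stable iff $H_a(w)$ is a singleton.
\end{enumerate}
\end{lemma}
\begin{proof}
We put three kinds of sets into $E$. The first are the images of the pieces of dimension less than $m$. The second are the images of the points of rank at most $m-2$ in the other pieces, which are $\HH^{d_0}$-null by Theorem~\ref{thm:sard}. The third are, for every cell, the images under $R^{-1}$ of the graphs of the Lipschitz functions $x\mapsto\min_Yg(x,\cdot)$ and $x\mapsto\max_Yg(x,\cdot)$. Sets of the first and third kinds have $\sigma$-finite $\HH^{m-1}$ measure, and parts~1 and~2 hold by construction.

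By part~1, $v=\Psi(x,y)$ in some chart. Take an arbitrarily small cell with $(x,y)$ in its interior. By part~2,
\begin{equation}\label{eq:between}
\min_Yg(x,\cdot)<t<\max_Yg(x,\cdot).
\end{equation}
These inequalities persist for $(x',t')$ near $(x,t)$. By the intermediate value theorem, $R^{-1}(x',t')$ has a source in $\Psi(\{x'\}\times Y)$. This proves openness, and the last statement follows from Lemma~\ref{lem:basic}.
\end{proof}

\subsection{Tangency Points}

It remains to bound the set where $H_a(w)$ is not a singleton. This set moves with $a$, and we estimate it by averaging.

\begin{lemma}\label{lem:count}
Let $Z_a\subseteq\RR^m$ for $a$ in a ball $B$, and let $\rho_j\to0$. Suppose that $Z_a$ is covered by $\nu_j(a)$ balls of radius $\rho_j$, where $\nu_j$ is measurable and $\int_B\nu_j=O(\rho_j^{-\gamma})$. Then $\HH^\gamma(Z_a)<\infty$ for almost every $a\in B$.
\end{lemma}
\begin{proof}
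By Fatou's lemma, $\liminf_j\rho_j^\gamma\nu_j(a)<\infty$ almost everywhere.
\end{proof}

Let $M$ be a piece of dimension at least $m$. We call $v\in M$ a \emph{tangency point} for $a$ if $D(q_a|_M)(v)=0$, or if $D(T|_M)(v)$ has rank $m-1$ and $D(q_a|_M)(v)$ vanishes on its kernel. Let $E_a$ be the image under $T$ of all tangency points in all such pieces.

\begin{lemma}\label{lem:tangency}
For almost every $a$, the set $E_a$ has $\sigma$-finite $\HH^d$ measure. If $s\geq2$, the same holds with $\HH^{m-1}$.
\end{lemma}
\begin{proof}
For almost every $a$, each $q_a|_M$ has countably many critical points (Theorem~\ref{thm:sard}), so we need only consider tangency points of rank $m-1$.

Let $\psi$ be a smooth local parametrization of a piece of dimension $p$. Set $f=T\psi$, $\kappa=p-m+1$, and $\alpha=\min\{s-1,1\}$. The points of rank $m-1$ are covered by countably many closed cubes $Q$, on each of which some fixed $m-1$ rows of $Df$ are linearly independent. Fix such a cube. For $u\in Q$, let $\Pi(u)$ be the orthogonal projection of $\RR^N$ onto the image under $D\psi(u)$ of the kernel of these rows. It has rank $\kappa$ and is $\alpha$-H\"older in $u$. A point $u\in Q$ of rank $m-1$ gives a tangency point iff $\Pi(u)(a-\psi(u))=0$.

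Restrict $a$ to a ball $B$, and divide $Q$ into $O(\delta^{-p})$ cubes of side $\delta$. In each cube that contains a point of rank $m-1$, choose one such point $u'$. Call the cube active for $a$ if
\[
|\Pi(u')(a-\psi(u'))|\leq C\delta^\alpha .
\]
For a large constant $C$, every cube containing a tangency point of rank $m-1$ is active. A given cube is active for a set of $a\in B$ of measure $O(\delta^{\alpha\kappa})$. By Taylor's formula at $u'$, its image under $f$ lies within $O(\delta^{1+\alpha})$ of an $(m-1)$-dimensional disk of radius $O(\delta)$. The image is thus covered by $O(\delta^{-\alpha(m-1)})$ balls of radius $\rho=\delta^{1+\alpha}$. The number of balls used for the active cubes therefore has integral
\[
O\bigl(\delta^{-p+\alpha\kappa-\alpha(m-1)}\bigr)=O(\rho^{-\gamma}),\qquad
\gamma=m-1+\kappa\,\frac{1-\alpha}{1+\alpha},
\]
over $B$, and Lemma~\ref{lem:count} applies. If $s\geq2$, then $\gamma=m-1$. If $s=1+\alpha<2$, then $\kappa(1-\alpha)\leq n-m+1-\alpha$, which gives $\gamma\leq d_0$.
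\end{proof}

\subsection{One-Sided Problems and Their Ties}

Away from tangency, one of the $m$ equations $T(v)=w$ can be locally relaxed to an inequality. The optimal value then becomes monotone, even at critical points of $T$.

\begin{definition}[One-sided problem]
A one-sided problem consists of a cell, a sign $\varsigma\in\{-1,1\}$, and a closed box $\Omega\subseteq J\times\RR$ on which \eqref{eq:between} holds. Its value at $a\in\RR^N$ and $(x,t)\in\Omega$ is
\[
F(a,x,t)=\min\{q_a(\Psi(x,y)):\ y\in Y,\ \varsigma(g(x,y)-t)\geq0\}.
\]
\end{definition}

There are countably many one-sided problems. Each value $F$ is finite, jointly lower semicontinuous, and monotone in $t$.

\begin{lemma}\label{lem:onesided}
Let $w\in T(V)\setminus(E\cup E_a)$, and let $v\in H_a(w)$ lie in the piece $M$. The following holds for every rational $R$ in some open dense set of matrices. There are one-sided problems on $M$, with matrix $R$ and arbitrarily small cells, s.t.\ $v=\Psi(x,y)$ with $y$ interior to $Y$, $Rw=(x,t)$ is interior to $\Omega$, and
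\[
F(a,x,t)=q_a(v),\qquad \partial_y(q_a\Psi)(x,y)\neq0 .
\]
\end{lemma}
\begin{proof}
Since $v$ is not a tangency point, the kernel $\Sigma$ of $D(q_a|_M)(v)$ is a hyperplane in the tangent space. Its image under $DT(v)$ has dimension at least $m-1$. This is clear if $D(T|_M)(v)$ has rank $m$. If the rank is $m-1$, it holds because the kernel of $D(T|_M)(v)$ is not contained in $\Sigma$.

Hence $\pi_RDT(v)\Sigma=\RR^{m-1}$ for an open dense set of invertible $R$. For a rational such $R$, the map $(\pi_RT,q_a)|_M$ has rank $m$ at $v$. So $v=\Psi(x,y)$ in some chart, and $\partial_y(q_a\Psi)(x,y)\neq0$. Using $q_a\Psi(x,\cdot)$ as one coordinate near $y$, we find a neighborhood $O$ of $y$ for which
\[
O^-=\{y'\in O:\ q_a\Psi(x,y')<q_a(v)\}
\]
is connected. As $v$ is a nearest source of $w$, the function $g(x,\cdot)-t$ has no zero in $O^-$. It therefore has a constant sign there, which we call $-\varsigma$. Take any cell with $(x,y)$ in its interior and $Y\subseteq O$. Then $y$ is feasible at $(x,t)$ and no point of $O^-$ is, so the minimum equals $q_a(v)$. By Lemma~\ref{lem:open}, \eqref{eq:between} holds on a box $\Omega$ around $(x,t)$.
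\end{proof}

The next lemma is the key step. The values of one-sided problems may be discontinuous in $(x,t)$, so the set where two of them agree cannot be treated by the implicit function theorem.

\begin{lemma}[Ties]\label{lem:ties}
Let $F_1,F_2$ be the values of two one-sided problems. Suppose that for some unit vector $e$ and numbers $c$ and $\epsilon>0$,
\[
\langle e,\Psi_1\rangle\leq c-\epsilon\ \text{ on } J_1\times Y_1,\qquad
\langle e,\Psi_2\rangle\geq c+\epsilon\ \text{ on } J_2\times Y_2 .
\]
Let $\Omega'$ be a closed box in the interior of $\Omega=\Omega_1\cap\Omega_2$. Then for almost every $a$, the set $Z_a=\{z\in\Omega':F_1(a,z)=F_2(a,z)\}$ has finite $\HH^{m-1}$ measure.
\end{lemma}
\begin{proof}
Write $a=b+\tau e$ with $b\perp e$, and fix $b$ in a bounded set. All the bounds below are uniform in such $b$. Set $f_i(\tau,z)=F_i(a,z)-q_a(ce)$. Since
\[
q_a(v)-q_a(ce)=|v|^2-c^2-2\langle b,v\rangle+2\tau(c-\langle e,v\rangle),
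\]
both $f_i$ are continuous in $\tau$, the function $f_1-2\epsilon\tau$ is nondecreasing in $\tau$, and $f_2+2\epsilon\tau$ is nonincreasing. So for every $z\in\Omega$ there is exactly one number $\tau(z)$ at which $f_1=f_2$. Let $h(z)$ be the common value. As $f_i(0,\cdot)$ is bounded, so are $\tau(\cdot)$ and $h$.

Let $L\geq1$ be a Lipschitz constant of $g_1$ and $g_2$. For $z=(x,t)$ and $z'=(x',t')$ in $\Omega$, write $z\preceq z'$ if $\Delta:=t'-t\geq L|x'-x|$. Suppose that $z\preceq z'$. If $\varsigma_i=1$, every $y$ that is feasible at $z'$ is feasible at $z$. If $\varsigma_i=-1$, the reverse holds. Since $\Psi_i$ is Lipschitz, there is a constant $\Lambda$ s.t.
\begin{equation}\label{eq:mono}
\varsigma_i\bigl(f_i(\tau,z')-f_i(\tau,z)\bigr)\geq-\Lambda\Delta
\end{equation}
for all $\tau$ in the range of $\tau(\cdot)$.

We claim that some bounded function $\Gamma$ on $\Omega$ satisfies
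\begin{equation}\label{eq:control}
|\tau(z')-\tau(z)|\leq\Gamma(z')-\Gamma(z)\qquad\text{whenever } z\preceq z'.
\end{equation}
Denote the values at $z$ by $\tau,h$, and those at $z'$ by $\tau',h'$.
\begin{itemize}
\item Let $\varsigma_1=\varsigma_2=1$. Take $i=1$ if $\tau'\geq\tau$, and $i=2$ otherwise. Then
\[
h'=f_i(\tau',z')\geq f_i(\tau',z)-\Lambda\Delta\geq h+2\epsilon|\tau'-\tau|-\Lambda\Delta,
\]
so we may take $\Gamma=(\Lambda t+h)/(2\epsilon)$.
\item Let $\varsigma_1=\varsigma_2=-1$. Exchanging the roles of $z$ and $z'$ gives $h\geq h'+2\epsilon|\tau'-\tau|-\Lambda\Delta$, and we take $\Gamma=(\Lambda t-h)/(2\epsilon)$.
\item Let $\varsigma_1=-\varsigma_2$. By \eqref{eq:mono}, $\varsigma_1(f_1-f_2)(\tau,z')\geq-2\Lambda\Delta$. The function $(f_1-f_2)(\cdot,z')$ increases at rate at least $4\epsilon$ and vanishes at $\tau'$. Hence $\varsigma_1(\tau'-\tau)\leq\Lambda\Delta/(2\epsilon)$, and we take $\Gamma=\Lambda t/\epsilon-\varsigma_1\tau$.
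\end{itemize}

Now consider the cubes $I=I'\times[j\delta,(j+1)\delta]$ of a grid of side $\delta$ that meet $\Omega'$. Fix an integer $l\geq L\sqrt m$, let $x_I$ be the center of $I'$, and set
\[
z_I^-=(x_I,(j-l)\delta),\qquad z_I^+=(x_I,(j+1+l)\delta).
\]
For small $\delta$, these cubes and points lie in $\Omega$, and $z_I^-\preceq z\preceq z_I^+$ for all $z\in I$. By \eqref{eq:control}, the values of $\tau(\cdot)$ on $I$ lie in an interval of length $2(\Gamma(z_I^+)-\Gamma(z_I^-))$. Along one column of the grid these lengths telescope, with sum at most $4(2l+1)\sup|\Gamma|$. There are $O(\delta^{1-m})$ columns.

Let $\nu(a)$ be the number of cubes that meet $Z_a$. It is Lebesgue measurable, since the set of $a$ for which a given cube is counted is a projection of a Borel set. A cube $I$ is counted for $b+\tau e$ only if $\tau$ is a value of $\tau(\cdot)$ on $I$. Thus $\int\nu(b+\tau e)\,d\tau=O(\delta^{1-m})$. We integrate over $b$ and apply Lemma~\ref{lem:count}.
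\end{proof}

\subsection{The Main Theorem}

\begin{theorem}[Size of the unstable set]\label{thm:main}
Let $n\geq m\geq2$ and $s>1$. Let $V\subseteq\RR^N$ be a compact countable union of smooth submanifolds of dimension at most $n$, and let $T:V\to\RR^m$ be the restriction of a $C^s$ map.
\begin{enumerate}
\item For almost every center $a$, the set $U_a\cap T(V)$ has $\sigma$-finite $\HH^d$ measure, where
\[
d=\max\Bigl\{m-1,\ m-2+\frac{n-m+2}{s}\Bigr\}.
\]
At every other point of the image, all pseudo-inverses agree and are continuous.
\item If $s\geq(n-m+2)/2$, then $U_a\cap T(V)$ has Lebesgue measure zero for every $a$ outside a countable union of Lipschitz hypersurfaces.
\end{enumerate}
\end{theorem}
\begin{proof}
\begin{enumerate}
\item For almost every $a$, the conclusion of Lemma~\ref{lem:tangency} holds, and so does that of Lemma~\ref{lem:ties} for all the countably many admissible triples $(F_1,F_2,\Omega')$. Fix such an $a$, and let $w\in T(V)\setminus(E\cup E_a)$ be unstable. By Lemma~\ref{lem:open}, $H_a(w)$ contains two distinct points $v_1,v_2$.

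The two open dense sets of matrices given by Lemma~\ref{lem:onesided} share a rational matrix $R$. Choose one-sided problems for $v_1$ and $v_2$ with this matrix, and with cells so small that their images are strictly separated by a hyperplane. Then $Rw$ is interior to $\Omega_1\cap\Omega_2$, and
\[
F_1(a,Rw)=q_a(v_1)=q_a(v_2)=F_2(a,Rw).
\]
Hence $U_a\cap T(V)$ is covered by $E$, $E_a$, and countably many sets $R^{-1}Z_a$ of finite $\HH^{m-1}$ measure.

\item Here $d_0\leq m$, so $E$ is Lebesgue null. By Lemma~\ref{lem:open}, it suffices to show that $H_a(w)$ is a singleton for almost every $w\in T(V)$. Define
\begin{equation}\label{eq:Phi}
\Phi(a,w)=\min\{q_a(v):v\in V,\ T(v)=w\},\qquad \bar\Phi(a)=\int_{T(V)}\Phi(a,w)\,dw .
\end{equation}
The integrand is bounded and lower semicontinuous in $w$, and $\Phi(a,w)-|a|^2$ is concave in $a$. Thus $\bar\Phi$ is semiconcave. By Theorem~\ref{thm:concave}, it is differentiable outside countably many Lipschitz hypersurfaces.

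Let $a$ be a point of differentiability, $e$ a coordinate vector, $\lambda>0$, and $v_1,v_2\in H_a(w)$. Using $v_1$ as a competitor for $a+\lambda e$ and $v_2$ for $a-\lambda e$, we get
\[
2\langle e,v_1-v_2\rangle\leq2\lambda+\frac{2\Phi(a,w)-\Phi(a+\lambda e,w)-\Phi(a-\lambda e,w)}{\lambda}.
\]
The right-hand side is nonnegative (take $v_1=v_2$), and its integral over $T(V)$ tends to $0$ as $\lambda=1/j\to0$. By Fatou's lemma, its lower limit is $0$ for almost every $w$. For such $w$, $\langle e,\cdot\rangle$ is constant on $H_a(w)$. Applying this to all the coordinate vectors completes the proof.\qedhere
\end{enumerate}
\end{proof}

\section{Differentiability of the Pseudo-Inverse}

We call $V$ \emph{locally polyhedral} if each of its points has an open neighborhood $O\subseteq\RR^N$ and a $C^\infty$ diffeomorphism $\chi:O\to\chi(O)\subseteq\RR^N$ s.t.\ $\chi(V\cap O)=P\cap\chi(O)$, where $P$ is a convex polyhedron of dimension at most $n$. Examples are balls, spheres, and polytopes. We cover $V$ by finitely many such neighborhoods, and take as pieces the preimages of the relative interiors of the faces.

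\begin{theorem}[Differentiability]\label{thm:diff}
In the setting of Theorem~\ref{thm:main}, let $V$ be locally polyhedral, and let $n=m$ or $s\geq\max\{2,(n-m+2)/2\}$. Then for almost every $a$, and for almost every $w\in T(V)$, every pseudo-inverse with center $a$ is differentiable at $w$.
\end{theorem}
\begin{proof}
In both cases, part~2 of Theorem~\ref{thm:main} applies and $E$ is null. We may thus assume that $w\notin E$ and $H_a(w)=\{v\}$, where $v$ lies in a piece $M$.

If $n=m$, then $M$ has dimension $m$ and is open in $V$. By Sard's theorem we may assume that $T|_M$ is a local diffeomorphism at $v$. By stability, every pseudo-inverse coincides near $w$ with its local inverse, and we are done. From now on let $s\geq2$. By Lemma~\ref{lem:tangency} we may also assume that $w\notin E_a$.

We first show that $T|_M$ has rank $m$ at $v$ for almost every such $w$. Suppose that the rank is $m-1$, and take a one-sided problem from Lemma~\ref{lem:onesided}. By \eqref{eq:chart}, $\partial_yg(x,y)=0$. Choose a direction $\xi$ in which $q_a\Psi(x,\cdot)$ has derivative $-2$ at $y$. For every $\theta>0$ and all small $\lambda>0$, the point $y+\lambda\xi$ is feasible at $(x,t-\varsigma\theta\lambda)$, and
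\[
F(a,x,t-\varsigma\theta\lambda)\leq F(a,x,t)-\lambda .
\]
As $\theta$ is arbitrary, the monotone function $F(a,x,\cdot)$ has no finite derivative at $t$. By the theorems of Lebesgue and Fubini, such points $(x,t)$ form a null set for each of the countably many one-sided problems.

Now let the rank be $m$. Choose an $m$-dimensional linear space $Z$, parallel to the face corresponding to $M$, on which $\zeta\mapsto T\chi^{-1}(\chi(v)+\zeta)$ has an invertible derivative at $0$. The constraints of $P$ that are active at $\chi(v)$ are invariant under translation by $Z$. Hence $\chi^{-1}(\chi(v')+\zeta)\in V$ for $v'\in V$ near $v$ and small $\zeta\in Z$. The inverse function theorem therefore gives $r>0$, a neighborhood $V'$ of $v$ in $V$, and maps $\sigma_{v'}:B(w,r)\to V$ for $v'\in V'$, s.t.
\[
T\sigma_{v'}(w')=w',\qquad \sigma_{v'}(T(v'))=v' .
\]
Since $s\geq2$, their derivatives are bounded and Lipschitz, uniformly in $v'$.

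By Lemma~\ref{lem:basic}, $H_{a'}(w')\subseteq V'$ for all $(a',w')$ in some open ball $B\subseteq\RR^N\times B(w,r)$ around $(a,w)$. On $B$, the function in \eqref{eq:Phi} thus satisfies
\[
\Phi(a',w')=\min_{v'\in V'}|\sigma_{v'}(w')-a'|^2,
\]
and the minimum is attained at every $v'\in H_{a'}(w')$. The functions on the right have uniformly Lipschitz gradients. So $\Phi$ is semiconcave on $B$, and every $v'\in H_{a'}(w')$ gives a supergradient whose first component is $2(a'-v')$. By Theorem~\ref{thm:concave}, for almost every $(a',w')\in B$, every selection of $H_{a'}(\cdot)$ is differentiable at $w'$. Countably many such balls cover all the pairs $(a,w)$ under consideration, and Fubini's theorem completes the proof.
\end{proof}

\section{Beyond the Image}

A set of positive measure outside the image may be projected into a null subset of the image, so the previous theorems do not automatically extend there. An arbitrarily small linear perturbation removes this difficulty.

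\begin{theorem}[The whole range space]\label{thm:beyond}
For an $m\times N$ matrix $A$, let $T_A(v)=T(v)+Av$. For almost every $A$, the conclusions of Theorems~\ref{thm:main} and~\ref{thm:diff}, under their respective assumptions, hold for $T_A$ with $\RR^m$ in place of its image.
\end{theorem}
\begin{proof}
Both theorems apply to every $T_A$ on its image, so let $w\notin T_A(V)$. The function
\[
\Theta(A,w)=\min_{v\in V}|T(v)+Av-w|^2
\]
is a minimum of quadratic polynomials with uniformly bounded Hessians, and hence is semiconcave. A minimizer $v$, with residual $r=T_A(v)-w\neq0$, gives the supergradient $(2rv^\top,-2r)$. This supergradient determines $v$ through the smooth formula $v=(rv^\top)^\top r/|r|^2$.

So if $\Theta$ is differentiable at $(A,w)$, then $G(w)$ is a singleton $\{v\}$. Since $G$ has a closed graph and $V$ is compact, $w$ is then stable for every center. By Theorem~\ref{thm:concave}, the points of non-differentiability have $\sigma$-finite $\HH^{mN+m-1}$ measure. By Theorem~\ref{thm:slice}, for almost every $A$ the remaining points $w$ have $\sigma$-finite $\HH^{m-1}$ measure. Differentiability follows from the formula for $v$, the last statement of Theorem~\ref{thm:concave}, and Fubini's theorem.
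\end{proof}

\section{Test Cases}\label{sec:tests}

This section shows that the above results are optimal. We write $\vartheta$ for a $C^\infty$ function that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and is strictly increasing in between.

\subsection{An Operator Attaining the Dimension Bound}

The following operator has a convex domain and a convex image. Among the assumptions of \cite[Theorem~2]{gg} it lacks only injectivity. Its construction follows the nested-cube method of Whitney \cite{whitney} and Kaufman \cite{kaufman}.

\begin{claim}\label{cla:sharp}
For all $n\geq m\geq2$ and $s>1$, there are a box $V\subseteq\RR^n$, a $C^s$ operator with $T(V)=[0,1]^m$, and a compact set $K\subseteq T(V)$ with the following properties.
\begin{enumerate}
\item The Hausdorff dimension of $K$ is at least $\min\{d,m\}$. If $s<(n-m+2)/2$, then $K$ has positive measure.
\item For $|a|\leq1$, every pseudo-inverse is discontinuous at every point of $K$.
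\end{enumerate}
\end{claim}
\begin{proof}
Let $k=n-m+2$. We define nested cubes in $\RR^k$, those of level $l$ having side $r_l=4^{-l}(l+2)/(2l+2)$. Level $0$ is $[0,1]^k$. Divide each cube of level $l-1$ into $4^k$ equal subcubes, and place a concentric cube of side $r_l$ in each. The margin left on each side is $\gamma_l=4^{-l}/(4l(l+1))$. For a cube $Q$ of level $l\geq1$, take a smooth function $b_Q:\RR^k\to[0,1]$ that equals $1$ on $Q$, is supported in the interior of its subcube, and has derivatives of order $i$ bounded by $C_i\gamma_l^{-i}$.

Next define
\[
\ell_l=\begin{cases}2^{-kl}(l+2)/(2l+2),& k>2s,\\ 4^{-sl}(l+1)^{-2s-2},& k\leq2s.\end{cases}
\]
In both cases $\ell_0=1$, $2^k\ell_l<\ell_{l-1}$, and $\sum_l\ell_{l-1}\gamma_l^{-s}<\infty$. Construct a Cantor set $C\subseteq[0,1]$ by choosing $2^k$ disjoint closed intervals of length $\ell_l$ in each interval of level $l-1$. If $k>2s$, then $C$ has measure $1/2$. If $k\leq2s$, give mass $4^{-kl}$ to each square of level $l$ in the construction of $C\times C$. A set of diameter $\rho\in[\ell_{l+1},\ell_l)$ meets at most four of these squares, so its mass is $O(\rho^\beta)$ for every $\beta<k/s$. Hence $\dim(C\times C)\geq k/s$ by the mass distribution principle.

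Each cube and each square has $4^k$ children, so we may match cubes with squares in a way that preserves levels and inclusions. Let $p_Q$ be the lower left corner of the square matched with $Q$, and let $Q^-$ be the parent of $Q$. Define $f:\RR^k\to\RR^2$ by
\[
f=\sum_{l\geq1}\ \sum_{Q\text{ of level }l}(p_Q-p_{Q^-})\,b_Q .
\]
The terms of one level have disjoint supports. Interpolating between the bounds for their derivatives, we see that their sum has $C^s$ norm $O(\ell_{l-1}\gamma_l^{-s})$. Thus $f\in C^s$.

On a cube $Q$ with its children removed, $f$ takes values in the segments that join $p_Q$ to the points $p_{Q'}$ of the children $Q'$. The points that lie in cubes of all levels are mapped onto $C\times C$. Therefore $K_0=f([0,1]^k)=f(\RR^k)$ is a compact subset of $[0,1]^2$ that contains $C\times C$ and is covered by $C\times C$ and countably many segments. By Baire's theorem it is nowhere dense. It is also connected, so $\dim K_0\geq1$. The set $K=[0,1]^{m-2}\times K_0$ thus satisfies part~1.

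Let $\lambda=\sqrt n+3$ and $V=[0,1]^{m-2}\times[0,\lambda+2]\times[0,1]^{k-1}$. For $x\in\RR^{m-2}$ and $y\in\RR^k$, define
\[
T(x,y)=\Bigl(x,\ f(y)+\bigl(\vartheta(y_1-\lambda-1),\ \vartheta(y_1-\lambda)\,y_2\bigr)\Bigr).
\]
The part of $V$ with $y_1\leq\lambda$ is mapped onto $K$. The part with $y_1\geq\lambda$, where $f=0$, is mapped onto $[0,1]^m$. Every point of $K$ has a source in $[0,1]^n$, at distance at most $\sqrt n+1$ from $a$. All sources of points in $[0,1]^m\setminus K$ are at distance at least $\sqrt n+2$ from $a$. Since the latter points are dense in $[0,1]^m$, part~2 follows.
\end{proof}

\subsection{Continuity without Differentiability}

Claim~\ref{cla:sharp} shows that the threshold in Theorem~\ref{thm:diff} is optimal for $n\geq m+2$. The next claim settles $n=m+1$. In this case continuity almost everywhere is guaranteed from $s=3/2$ on, but differentiability only from $s=2$.

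\begin{claim}
For $n=m+1$ and $1<s<2$, there are a $C^s$ operator on a ball in $\RR^n$ and a nonempty open subset of its image on which every pseudo-inverse with $|a|\leq1$ is nowhere differentiable.
\end{claim}
\begin{proof}
Fix $\beta\in(s,2)$. Choose $\epsilon_j\downarrow0$ so rapidly that
\[
\sum_j\epsilon_j^{\beta-s}\leq\tfrac12,\qquad
\epsilon_j^{2}/\epsilon_{j-1}^{2}=o(\epsilon_j^\beta),\qquad
\sum_{i>j}\epsilon_i^\beta=o(\epsilon_j^\beta).
\]
Let $\theta_j(u,t)=(u-(-1)^jt)/\epsilon_j$ and $h(u,t)=t+\sum_j\epsilon_j^\beta\cos\theta_j(u,t)$. Then $h\in C^s$, $|h-t|\leq1/2$, and $\partial_th\geq1/2$. So $T(x,u,h(u,t))=(x,t)$, where $x\in\RR^{m-1}$, defines a $C^s$ map on $\RR^{m+1}$. Take $V=\bar B(0,10)$.

Fix $|x|<1$, let $3<t<4$, and let $a',a''$ be the last two coordinates of $a$. The sources of $(x,t)$ in $\RR^{m+1}$ that are nearest to $a$ lie in $V$, by comparison with $u=0$. Hence the $u$-coordinate $u(t)$ of $T^\dagger(x,t)$ minimizes
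\[
\varphi(u)=(u-a')^2+(h(u,t)-a'')^2
\]
over $\RR$. Define $h_j$ and $\varphi_j$ by keeping only the terms of the series with index less than $j$. Uniformly in $u$ and $t$,
\[
\varphi=\varphi_j+2(h_j-a'')\epsilon_j^\beta\cos\theta_j+o(\epsilon_j^\beta).
\]
Moreover, $\varphi_j''=O(\epsilon_{j-1}^{-2})$, $h_j-a''\geq1$, and $|\partial_uh_j|\leq1$. Write $u(t)=\mu u_-+(1-\mu)u_+$, where $0\leq\mu\leq1$ and $u_\pm$ are consecutive solutions of $\cos\theta_j(\cdot,t)=-1$. By minimality,
\begin{align*}
0&\leq\mu\varphi(u_-)+(1-\mu)\varphi(u_+)-\varphi(u(t))\\
&\leq-2\epsilon_j^\beta\bigl(1+\cos\theta_j(u(t),t)\bigr)+o(\epsilon_j^\beta).
\end{align*}
Thus $\cos\theta_j(u(t),t)\to-1$ uniformly in $t$.

Suppose that $u'(t)=b$ exists. For fixed $\eta>0$, the increment of $\theta_j(u(\cdot),\cdot)$ from $t$ to $t+\eta\epsilon_j$ is $\eta(b-(-1)^j)+o(1)$. Its distance from $2\pi\mathbb{Z}$ must tend to $0$. For small $\eta$ this forces both $b=1$ and $b=-1$, a contradiction.
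\end{proof}

\subsection{Exceptional Centers and Points outside the Image}

Let $T(v)=(v_1^2,v_2,\ldots,v_m)$ on the unit ball of $\RR^m$. For every center in the hyperplane $a_1=0$, almost every point of the image has two nearest sources. So the exceptional hypersurfaces in Theorem~\ref{thm:main} are needed even for polynomials. The perturbation in Theorem~\ref{thm:beyond} is needed as well.

\begin{claim}
There is a $C^\infty$ operator from a rectangle onto $[0,1]^2$ s.t.\ for $|a|<1$, every pseudo-inverse is discontinuous on a set of positive measure outside the image.
\end{claim}
\begin{proof}
Let $C\subseteq[0,1]$ be a Cantor set of positive measure, and let $\eta:\RR\to[0,1]$ be smooth with zero set $C$. On $V=[0,1]\times[0,2]$ define
\[
T(x,y)=\Bigl(x,\ \bigl(1-\vartheta(y-1)\bigr)\bigl(\eta(x)+(1-\eta(x))\vartheta(y)\bigr)\Bigr).
\]
The image is $[0,1]^2$. The second coordinate vanishes iff $y=2$, or $y=0$ and $x\in C$. For $x\in[0,1]$ and $t<0$, we therefore have $T^\dagger(x,t)=(x,0)$ if $x\in C$, and $T^\dagger(x,t)=(x,2)$ otherwise. So $T^\dagger$ is discontinuous on $C\times(-\infty,0)$.
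\end{proof}

\section{Discussion and Conclusion}

The two assumptions of Gofer and Gilboa play different roles. For a Hilbert range, convexity of the image is necessary for a unique and everywhere continuous pseudo-inverse. Injectivity is not, and can be replaced by uniqueness of the nearest source together with openness at that source.

For smooth operators in finite dimensions, both assumptions can be dropped at the cost of an exceptional set, whose largest possible dimension, for almost every center, is $\min\{d,m\}$. The term $d_0$ comes from points where the derivative loses at least two ranks. A loss of one rank is much less harmful: the intermediate value theorem then takes the place of the inverse function theorem, and monotonicity controls the ties. For general domains in infinite dimensions, our only statement on the size of the unstable set is the Baire category result in Theorem~\ref{thm:general}.

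\appendix
\section{Additional Claims}

We collect the known results used above.

\begin{theorem}[\cite{moreira}; {\cite[Theorem~6.6]{milnor}}]\label{thm:sard}
\begin{enumerate}
\item Let $f$ be a $C^s$ map from an open subset of $\RR^p$ to $\RR^m$, and let $0\leq r<\min\{p,m\}$ be an integer. The image of the set where $Df$ has rank at most $r$ is $\HH^{r+(p-r)/s}$-null.
\item Let $M\subseteq\RR^N$ be a $C^\infty$ submanifold. For almost every $a$, all critical points of $v\mapsto|v-a|^2$ on $M$ are nondegenerate, and hence isolated.
\end{enumerate}
\end{theorem}

A function $\Phi$ on an open convex subset of a Euclidean space is \emph{semiconcave} if $\Phi-c|\cdot|^2$ is concave for some $c$. A \emph{supergradient} at $z$ is a vector $\xi$ with $\Phi(z')\leq\Phi(z)+\langle\xi,z'-z\rangle+o(|z'-z|)$.

\begin{theorem}[\cite{zajicek,mignot}]\label{thm:concave}
A semiconcave function $\Phi$ is differentiable outside a countable union of Lipschitz hypersurfaces. For almost every $z$ there is a matrix $H$ s.t.
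\[
\xi=\nabla\Phi(z)+H(z'-z)+o(|z'-z|)\qquad\text{as } z'\to z,
\]
uniformly over the supergradients $\xi$ at $z'$.
\end{theorem}

The second statement is Alexandrov's theorem in the form given by Mignot. The last result is a consequence of Eilenberg's inequality.

\begin{theorem}[{\cite[2.10.25]{federer}}]\label{thm:slice}
If $Z\subseteq\RR^k\times\RR^m$ has $\sigma$-finite $\HH^{k+m-1}$ measure, then $\{w:(A,w)\in Z\}$ has $\sigma$-finite $\HH^{m-1}$ measure for almost every $A\in\RR^k$.
\end{theorem}

\end{document}
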